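# Limits of Dominance Breaking for the Weighted Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many solutions dominance breaking can remove from the weighted vertex coloring problem (WVCP). Goudet, Grelier and Lesaint restrict the search to compact colorings, in which no single vertex can move to an earlier color. We determine, up to lower-order terms in the exponent, how far this idea can be taken in the worst case. On instances with at most $n$ vertices and degree at most $\Delta$, the best rule based on moving $r$ vertices leaves $z^{(1\pm o(1))n}$ colorings as $z=\min(\Delta,n/r)$ grows. The best rule based on repartitioning $s$ colors leaves $(n/s)^n n^{\pm o(n)}$ when the degree is unrestricted. We then consider arbitrary rules, assuming that learning with errors in dimension $\lambda$ is hard for circuits of size $2^{\lambda^\gamma}$ for some $\gamma>1/2$. Under this assumption, every polynomial-time rule that always keeps an optimal coloring keeps $n^{(1-o(1))n}$ of them on some instance. This matches the exponent obtained with no rule at all. The lower bounds already hold for unit weights.

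## 1 Introduction

In the weighted vertex coloring problem (WVCP), the vertices of a graph must be split into independent sets, and each set costs as much as its heaviest vertex. The problem models the scheduling of conflicting jobs in batches [Demange *et al.*, 2007].

Formally, an instance $P=(G,w)$ consists of a graph $G=(V,E)$ and positive integer weights $w(v)$. A coloring $S$ is a partition of $V$ into non-empty independent sets, called colors. It is optimal if it minimizes the score $f(S)=\sum_{C\in S}\max_{v\in C}w(v)$. With unit weights, the optimal colorings are the minimum colorings of $G$.

[Goudet *et al.*, 2023] proposed constraint programming (CP) models for WVCP. Their Theorem 2 implies that some optimal coloring is *compact*, and their constraint MAX_LEFT_SHIFT removes all non-compact colorings. At most $(\Delta+1)^n$ colorings remain on a graph with $n$ vertices and maximum degree $\Delta$. Compactness is a dominance breaking constraint [Chu and Stuckey, 2015] justified by moving one vertex. One may hope to remove many more colorings with swaps, Kempe exchanges, longer nogoods [Lee and Zhong, 2023], or constraints that do not rest on a local argument. For example, a disjoint union of equal cliques has many compact colorings, yet swaps connect all of them.

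The closest known limits are of three kinds.

- For symmetry breaking, complete lex-leader constraints are NP-hard to compute [Crawford *et al.*, 1996], and efficient complete constraints of any form would put graph isomorphism in coNP [Anders *et al.*, 2024]. A particular incomplete method can leave factorially many symmetric solutions [Katsirelos *et al.*, 2010].
- For general NP problems, pruning the solution set down to one element has unlikely complexity consequences [Hemaspaandra *et al.*, 1996; Dell *et al.*, 2013; Ben Daniel, 2026].
- In random graphs, typical $k$-colorings freeze at average degree about $k\ln k$ [Achlioptas and Coja-Oghlan, 2008; Molloy, 2018]. At this density the expected number of $k$-colorings is only about $k^{n/2}$.

To the best of our knowledge, the worst-case number of colorings that a dominance rule must leave has not been determined, either for local rules or for polynomial-time rules.

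In this paper, we obtain the bounds of Table 1. We first define dominance rules and prove the upper bounds (Section 2). We then construct graphs whose minimum colorings satisfy prescribed sum constraints (Section 3). This construction yields matching unconditional lower bounds for local rules (Section 4). Finally, it yields a matching lower bound for all polynomial-time rules under a subexponential learning with errors (LWE) hypothesis (Section 5).

| Type of rule | Some rule leaves at most | Every rule leaves at least | Condition |
|---|---|---|---|
| moves $r$ vertices | $(2z+1)^n$ | $z^{(1-\varepsilon)n}$ | degree $\le\Delta$, $z=\min(\Delta,n/r)$ large |
| repartitions $s$ colors | $\lceil n/s\rceil^n$ | $(n^{1-\varepsilon}/s)^n$ | $n$ large, $2\le s\le n$ |
| polynomial time | $n^n$ | $n^{(1-\varepsilon)n}$ | $n$ large, Hypothesis 1 |

Table 1: Worst-case number of colorings left on instances with at most $n$ vertices, for any fixed $\varepsilon>0$.

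## 2 Dominance Rules and Upper Bounds

This section defines the rules under study and bounds what the best local rules leave. We write $[k]=\{1,\dots,k\}$. As in [Goudet *et al.*, 2023], vertices are indexed by non-increasing weight and colors are sorted by their first vertices. A coloring is *compact* if each vertex has a neighbor in every color that precedes its own. Colorings are always counted as partitions, so color permutations contribute nothing to our bounds.

### 2.1 Dominance Rules

**Definition 1.** *A dominance rule $R$ maps each instance $P$ to a set $R(P)$ of colorings that contains an optimal coloring. The members of $R(P)$ survive and the other colorings are discarded. The rule is polynomial if $S\in R(P)$ can be decided in polynomial time given $P$ and $S$.*

**Definition 2.** *Two colorings are $r$-close if they induce the same partition of $V\setminus X$ for some set $X$ of at most $r$ vertices. A coloring $S'$ is an $s$-exchange of $S$ if all but at most $s$ colors of $S$ are colors of $S'$.*

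*A rule is $r$-local if, whenever it discards $S$, some coloring $S'\ne S$ with $f(S')\le f(S)$ is $r$-close to $S$. It is an $s$-exchange rule if the same holds with $S'$ an $s$-exchange of $S$.*

Moving a vertex to an earlier color never increases the score. Compactness is therefore a 1-local rule and a 2-exchange rule, and it is polynomial. Rules based on swaps are 2-local, and rules based on Kempe chains are 2-exchange rules. Definition 2 places no limit on computation time.

### 2.2 Upper Bounds

**Theorem 1.** *For each $r\ge1$, some $r$-local rule leaves at most $\min(\Delta+1,\,2n/r+1)^n$ colorings on every instance with $n$ vertices and maximum degree $\Delta$. For each $s\ge2$, some $s$-exchange rule leaves at most $\lceil n/s\rceil^n$. In both cases all survivors are compact.*

*Proof.* Represent a coloring by the 0/1 matrix whose entry $(u,v)$ is 1 when $u$ and $v$ share a color. Write $S'\prec S$ if $f(S')<f(S)$, or if the scores are equal and the matrix of $S'$, read row by row, is lexicographically larger. This is a total order. The rule discards $S$ when some $r$-close coloring (respectively, some $s$-exchange of $S$) precedes $S$. The least coloring is optimal and survives.

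Suppose that a vertex $v$ can move to an earlier color, whose first vertex is $u$. The move does not increase the score. The first matrix entry it changes is $(u,v)$, which becomes 1. Hence survivors are compact. They use at most $\Delta+1$ colors, so there are at most $(\Delta+1)^n$ of them.

Let $U$ be a union of colors of a survivor $S$. Repartitioning $U$ changes only the matrix entries in $U\times U$ and the part of the score due to $U$. So if $|U|\le r$ (respectively, if $U$ consists of at most $s$ colors), then $S$ restricts to the least coloring of the instance induced by $U$.

For the exchange rule, split the colors of $S$ into at most $\lceil n/s\rceil$ groups of at most $s$ colors. The resulting partition of $V$ determines $S$, which gives the bound.

For the $r$-local rule, make each color with more than $r/2$ vertices a group. Add the other colors one at a time to a current group, and close it once it has more than $r/2$ vertices. There are at most $2n/r+1$ groups. A group with more than $r$ vertices is a single color, and any other group carries its least coloring. Again the partition into groups determines $S$. □

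## 3 Graphs Encoding Sum Constraints

This section presents the construction behind all our lower bounds. The vertices carry integer vectors, and the edges force certain vectors in each color to sum to zero. Edges can express this because the squared norm of a sum depends only on pairwise inner products. The idea descends from [Behrend, 1946]. It was used by [Abboud *et al.*, 2014] to reduce $k$-SUM to clique problems, and by [Gowers and Janzer, 2021] to build graphs with many cliques of limited overlap. Here it is applied to entire colorings.

### 3.1 Construction

Fix positive integers $K,M,t,q,d$ and a non-empty list $B_1,\dots,B_b$ of $t$-element subsets of $[M]$, called *checks*. There are two kinds of vertices.

- The *cells* form $M$ *columns* of $K$ vertices each. Each cell $v$ has a given *label* $\ell(v)\in\{0,\dots,q-1\}^d$.
- Each check $\beta\in[b]$ has $K$ *anchors* $a_{\beta,1},\dots,a_{\beta,K}$, which form its *anchor line*.

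The *lines* of check $\beta$ are its anchor line and the $t$ columns indexed by $B_\beta$.

An *arrangement* is a map $x$ from the vertices to $[K]$ that is bijective on each column and satisfies $x(a_{\beta,c})=c$. There are $(K!)^M$ arrangements. Distinct arrangements define distinct partitions, so we identify an arrangement with its partition. Let $\sigma_{\beta,c}(x)\in\mathbb Z^d$ be the sum of the labels of the $t$ cells of value $c$ in the columns of check $\beta$. Let $\sigma(x)$ be the list of all these sums.

Each arrangement $x$ defines a graph $G_x$ as follows. Label the anchors by $\ell(a_{\beta,c})=-\sigma_{\beta,c}(x)$. For a vertex $u$ on a line of $\beta$, and any line $L$ of $\beta$, set
$$p_\beta(u,L)=\langle\ell(u),\ell(v)\rangle,\quad\text{where $v$ is the vertex of $L$ with $x(v)=x(u)$.}$$
In particular $v=u$ when $u\in L$. The labels of the $t+1$ vertices $v$ obtained in this way sum to zero, so
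$$\sum_{L\text{ line of }\beta}p_\beta(u,L)=0.\tag{1}$$

The edges of $G_x$ are those given by (E1–E3).

- **(E1)** Every column and every anchor line is a clique.
- **(E2)** For $\beta<b$ and $c\ne c'$, the anchors $a_{\beta,c}$ and $a_{\beta+1,c'}$ are joined.
- **(E3)** For distinct lines $L,L'$ of a check $\beta$, vertices $u\in L$ and $v\in L'$ are joined if $\langle\ell(u),\ell(v)\rangle$ differs from $p_\beta(u,L')$ or from $p_\beta(v,L)$.

### 3.2 Properties

**Lemma 1.** *The graph $G_x$ has chromatic number $K$, and $x$ is a minimum coloring. Every minimum coloring of $G_x$ is an arrangement $y$ with $\sigma(y)=\sigma(x)$.*

*Proof.* Two vertices with the same value under $x$ are not joined by (E1) or (E2). By the definition of $p_\beta$, they are not joined by (E3). So $x$ is a coloring, and it is minimum because lines are cliques of size $K$.

In any coloring with $K$ colors, each color meets each line exactly once. By (E2), the color of $a_{\beta,c}$ contains $a_{\beta+1,c}$. Naming this color $c$ gives an arrangement $y$.

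Let $T$ be the set of $t+1$ vertices with value $c$ under $y$ on the lines of $\beta$. For $u\in T$ and $v\in T\cap L$ we have $\langle\ell(u),\ell(v)\rangle=p_\beta(u,L)$. This follows from (E3) if $u\neq v$, and from the definition if $u=v$. By (1),
$$\Big\|\sum_{u\in T}\ell(u)\Big\|^2=\sum_{u\in T}\sum_L p_\beta(u,L)=0.$$
Hence $\sigma_{\beta,c}(y)=-\ell(a_{\beta,c})=\sigma_{\beta,c}(x)$. □

The next lemma shows that many arrangements define the same graph. Set
$$Q=(tq)^d\,(3dt^2q^2)^{(t+1)^2}.$$

**Lemma 2.** *Fix the labels of the cells, and let $\mathcal X$ contain at least half of the arrangements. Some graph $G$ equals $G_x$ for at least $(K/6)^{KM}Q^{-bK}$ arrangements $x\in\mathcal X$.*

*Proof.* The graph $G_x$ is determined by the $bK$ anchor labels and the $bK(t+1)^2$ numbers $p_\beta(u,L)$. An anchor label has at most $(tq)^d$ possible values. Each $p_\beta(u,L)$ is an integer of absolute value at most $dt^2q^2$. So at most $Q^{bK}$ graphs occur. On the other hand, $|\mathcal X|\ge\frac12(K/e)^{KM}\ge(K/6)^{KM}$. □

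## 4 Lower Bounds for Local Rules

This section shows that the exponents in Theorem 1 are optimal. No complexity assumption is used.

### 4.1 Vertex Moves

We choose the checks as in a low-density parity-check code. The following expansion property is standard [Gallager, 1962; Sipser and Spielman, 1996]. We prove it to fix the constants.

**Lemma 3.** *Let $t\ge2$ divide $M$. There are four partitions of $[M]$ into blocks of size $t$ such that every non-empty $J\subseteq[M]$ with $|J|\le M/(16t^2)$ meets one of the $4M/t$ blocks in exactly one element.*

*Proof.* Choose the four partitions independently and uniformly. Sets of size 1 satisfy the claim. Fix $J$ of size $i$ with $2\le i\le M/(16t^2)$, and put $N=M/t$ and $h=\lfloor i/2\rfloor$. If no block of a partition meets $J$ exactly once, then $h$ of its blocks cover $J$. This has probability at most
$$\binom Nh\Big(\frac hN\Big)^i\le e^h\Big(\frac hN\Big)^{i-h}\le\Big(\frac{eti}{2M}\Big)^{i/2}.$$
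So the probability that some set of size $i$ fails for all four partitions is at most
$$\Big(\frac{eM}{i}\Big)^i\Big(\frac{eti}{2M}\Big)^{2i}=\Big(\frac{e^3t^2i}{4M}\Big)^i\le\Big(\frac{e^3}{64}\Big)^i<3^{-i}.$$
These bounds sum to less than 1. □

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $z_0$ with the following property. Let $n,\Delta,r$ be positive integers with $z=\min(\Delta,n/r)\ge z_0$. Some graph with at most $n$ vertices and maximum degree at most $\Delta$ has at least $z^{(1-\varepsilon)n}$ minimum colorings, and no two of its minimum colorings are $r$-close.*

*Proof.* Set
$$t=\lceil22/\varepsilon\rceil,\qquad K=\Big\lfloor\frac{z}{64t^2}\Big\rfloor,\qquad M=t\Big\lfloor\frac{n}{K(t+4)}\Big\rfloor.$$
Since $n\ge64t^2rK$, we have
$$KM\ge\frac{tn}{t+4}-tK\ge(1-5/t)\,n\ge n/2,$$
and thus $M\ge32t^2r$. Take as checks the $b=4M/t$ blocks of Lemma 3. Let $d=t^2$ and $q=\lceil K^{1/d}\rceil$, and give distinct labels to the $K$ cells of each column.

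Each $G_x$ has $K(M+b)\le n$ vertices. A cell has at most $(4t+1)K$ neighbors and an anchor has at most $(t+3)K$. Both numbers are at most $z\le\Delta$.

As $t$ is fixed, $Q=O(K^{1+2(t+1)^2/t^2})$, so $Q\le K^4$ for large $z$. By Lemmas 1 and 2, the number of minimum colorings of some $G_x$ is at least
$$\big(K^{1-16/t}/6\big)^{KM}\ge z^{(1-17/t)(1-5/t)n}\ge z^{(1-\varepsilon)n}$$
for large $z$.

Suppose that two distinct minimum colorings $y,y'$ of this graph induce the same partition outside a set $X$ with $|X|\le r$. Since $b>r$, some anchor line avoids $X$. Every vertex outside $X$ shares its color with the same anchor of that line in both colorings. So $y$ and $y'$ agree as maps outside $X$.

Choose $c$ with $y^{-1}(c)\ne y'^{-1}(c)$. Let $J$ be the set of columns in which $y$ and $y'$ give the value $c$ to different cells. Each such column meets $X$, so $1\le|J|\le r\le M/(16t^2)$. By Lemma 3, some check $\beta$ contains exactly one column of $J$. The labels in that column are distinct, so $\sigma_{\beta,c}(y)\ne\sigma_{\beta,c}(y')$. This contradicts Lemma 1. □

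### 4.2 Color Exchanges

For exchanges we use random labels and a single check containing all columns. Thus $M=t$ and $b=1$, and we drop the index $\beta$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. For all sufficiently large $n$ and all $2\le s\le n$, some graph with at most $n$ vertices has at least $(n^{1-\varepsilon}/s)^n$ minimum colorings $S$ such that no other minimum coloring is an $s$-exchange of $S$.*

*Proof.* Set
$$t=\lceil7/\varepsilon\rceil,\quad K=\Big\lfloor\frac n{t+1}\Big\rfloor,\quad Z=3K^2(2s)^t,\quad d=t^4,\quad q=\lceil Z^{1/d}\rceil.$$
Draw the cell labels independently and uniformly. Call an arrangement $x$ *isolated* if no arrangement $y\ne x$ with $\sigma(y)=\sigma(x)$ is an $s$-exchange of $x$. We show that each $x$ is isolated with probability at least $1/2$.

Suppose such a $y$ exists. Form a multigraph $H$ on $[K]$ with one edge $\{x(v),y(v)\}$ for each cell $v$ with $x(v)\ne y(v)$. A value $c$ lies on an edge exactly when $x^{-1}(c)\ne y^{-1}(c)$, so at most $s$ values lie on edges. Let $I$ be a component of size $i\ge2$. Then $x^{-1}(I)=y^{-1}(I)$. Replacing $y$ by $x$ outside this set gives another arrangement with the same sums. We may therefore assume that $I$ is the only non-trivial component. For a given $i$, at most $\binom Ki(i!)^t\le K^i i^{it}$ arrangements $y$ have this form.

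Fix one of them and a spanning tree of its component $I$. Reveal all labels except those of the $i-1$ cells that give the tree edges. At a leaf $c$, the equation $\sigma_c(y)=\sigma_c(x)$ contains exactly one unrevealed label, with coefficient $\pm1$, and so determines it. Removing leaves one by one determines all $i-1$ labels. Hence $\sigma(y)=\sigma(x)$ has probability at most $q^{-d(i-1)}\le Z^{-(i-1)}$.

For $2\le i\le s$ we have $K^i\le K^{2(i-1)}$ and $i^i\le(2s)^{i-1}$. So $x$ fails to be isolated with probability at most
$$\sum_{i=2}^sK^i\,i^{it}\,Z^{-(i-1)}\le\sum_{i\ge2}3^{-(i-1)}=\frac12.$$
Fix labels for which at least half of the arrangements are isolated.

For large $n$ we have $Z\le n^{t+3}$. Also $2(t+1)^2(t+3)\le t^4$, since $t\ge5$. Hence
$$Q=O\big(Z^{1+2(t+1)^2/d}\big)=O(nZ)=O(n^3s^t),$$
with constants depending only on $t$. So $Q\le n^4s^t$ for large $n$. By Lemma 2, one graph equals $G_x$ for at least
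$$\Big(\frac{(K/6)^t}{n^4s^t}\Big)^K\ge\frac{n^{(t-5)K}}{s^{tK}}\ge\frac{n^{(1-7/t)n}}{s^n}$$
isolated arrangements $x$. By Lemma 1, these are minimum colorings with the required property. □

### 4.3 Consequences

**Corollary 1.** *On instances with at most $n$ vertices and maximum degree at most $\Delta$, the best $r$-local rule leaves $z^{(1\pm o(1))n}$ colorings in the worst case, as $z=\min(\Delta,n/r)\to\infty$. Without a degree restriction, the best $s$-exchange rule leaves $(n/s)^n n^{\pm o(n)}$, for $2\le s\le n$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, give unit weights to the graphs of Theorems 2 and 3. A coloring that is at least as good as a minimum coloring is itself minimum. So Definition 2 does not allow any of the counted colorings to be discarded. □

In particular, for fixed $\varepsilon>0$ and large $\Delta\le n$, moving up to $n/\Delta$ vertices at once cannot improve the bound $(\Delta+1)^n$ given by compactness to less than $\Delta^{(1-\varepsilon)n}$.

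The survivors above are all optimal. Weights can instead make all but one of them suboptimal.

**Corollary 2.** *The graph of Theorem 2 has weights for which the optimal coloring is unique and at least $z^{(1-\varepsilon)n}$ colorings are each strictly better than every other coloring $r$-close to them.*

*Proof.* Write the graph as $G_x$ and set $w(v)=K^2+x(v)$. A coloring with $K$ colors has score at most $K^3+K^2$. A coloring with more colors has score at least $(K+1)(K^2+1)$, which is larger. By Theorem 2, every coloring with $K$ colors is therefore strictly better than all other colorings $r$-close to it.

In an arrangement $y$, color $c$ contains an anchor of weight $K^2+c$. So $f(y)\ge\sum_c(K^2+c)=f(x)$, with equality only if $x(v)\le y(v)$ for all $v$. Both maps are bijective on each line, so equality forces $y=x$. □

## 5 Lower Bound for Polynomial-Time Rules

This section removes the locality restriction. Some assumption is then necessary: if P = NP, the rule that keeps only the least coloring in the order $\prec$ is polynomial.

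### 5.1 Learning with Errors

An LWE sample [Regev, 2009] with secret $\xi\in\mathbb Z_q^\lambda$ and error distribution $\psi$ is a pair $(\alpha,\langle\alpha,\xi\rangle+\eta\bmod q)$. Here $\alpha$ is uniform in $\mathbb Z_q^\lambda$ and $\eta$ is drawn independently from $\psi$.

**Hypothesis 1.** *There is a constant $\gamma\in(1/2,1)$ such that, for all large $\lambda$, there are a modulus $q$ with $\lambda\le q\le\lambda^{O(1)}$ and a distribution $\psi$ on the integers of absolute value at most $q/(16\lambda)$ with the following property. For every $m\le2^{\lambda^\gamma}$, no circuit of size at most $2^{\lambda^\gamma}$ distinguishes $m$ LWE samples with a common uniform secret from $m$ uniform elements of $\mathbb Z_q^{\lambda+1}$ with advantage greater than $1/\lambda^2$.*

A standard choice is a prime $q$ close to $\lambda^3$ with discrete Gaussian errors of width $\lambda$. Truncating these errors at $q/(16\lambda)$ changes a sample with probability $e^{-\Omega(\lambda^2)}$. The known attacks on such parameters take time $2^{\Omega(\lambda)}$ (see [Herold *et al.*, 2018]), whereas the hypothesis asks only for slightly more than $2^{\sqrt\lambda}$.

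### 5.2 Lower Bound

The proof compares two ways of labeling the cells. If the labels encrypt $x$, then $x$ is the only optimal coloring of $G_x$, so every rule must keep it. If the labels are uniform, many arrangements share the same graph. A polynomial rule cannot tell the two cases apart. Switching between indistinguishable injective and lossy modes is the method of [Peikert and Waters, 2008]. The encryption is that of [Regev, 2009], with several secrets as in [Peikert *et al.*, 2008].

**Theorem 4.** *Assume Hypothesis 1. Let $R$ be a polynomial dominance rule and let $\varepsilon>0$. For all large $n$, there is a unit-weight instance $P$ with at most $n$ vertices such that $R(P)$ contains at least $n^{(1-\varepsilon)n}$ optimal colorings.*

*Proof.* Choose a constant $\theta$ with $1/\gamma<\theta<2$. Let $\lambda=\lceil(\ln n)^\theta\rceil$, and take $q$ and $\psi$ from Hypothesis 1. Set
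$$t=\lfloor\sqrt\lambda\rfloor,\quad K=\Big\lfloor\frac n{t+1}\Big\rfloor,\quad h=\lceil\log_2K\rceil,\quad d=\lambda+h,\quad g=\Big\lfloor\frac q{2t}\Big\rfloor.$$
For large $n$ we have $h\le\lambda$ and $g\ge q/(4t)$. Use a single check with $M=t$, and number the vertices in a fixed way that does not depend on the arrangement. Assign a distinct word $\omega(c)\in\{0,1\}^h$ to each $c\in[K]$.

Fix an arrangement $x$ and consider the following test. Its input is a pair $(\alpha_v,\mu_v)\in\mathbb Z_q^\lambda\times\mathbb Z_q^h$ for each cell $v$. It sets
$$\ell(v)=\big(\alpha_v,\ \mu_v+g\,\omega(x(v))\big)\bmod q,$$
with entries in $\{0,\dots,q-1\}$. It then builds $G_x$ with unit weights, and accepts if $x$ survives $R$ on this instance. The test is a circuit of size $n^{O(1)}$.

*Structured inputs are always accepted.* Suppose that $\mu_{v,i}=\langle\alpha_v,\xi_i\rangle+\eta_{v,i}$ for all cells $v$ and all $i\in[h]$, where $|\eta_{v,i}|\le q/(16\lambda)$. Let $y$ be a minimum coloring of $G_x$, and fix $c\in[K]$ and $i\in[h]$. The map $(\alpha,\mu)\mapsto\mu_i-\langle\alpha,\xi_i\rangle\bmod q$ is additive and sends $\ell(v)$ to $\eta_{v,i}+g\,\omega_i(x(v))$. Apply it to the equation $\sigma_c(y)=\sigma_c(x)$ of Lemma 1. This gives $gD\equiv F\pmod q$, where
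$$D=\sum_{y(v)=c}\big(\omega_i(x(v))-\omega_i(c)\big),\qquad F=\sum_{x(v)=c}\eta_{v,i}-\sum_{y(v)=c}\eta_{v,i},$$
and each sum ranges over $t$ cells.

We have $|gD|\le gt\le q/2$ and $|F|\le2tq/(16\lambda)\le q/(8t)<g$. Thus $|gD-F|<q$, so $gD=F$ over the integers, and therefore $D=0$. The terms of $D$ are all non-negative if $\omega_i(c)=0$ and all non-positive otherwise, so each of them is zero. As this holds for all $i$ and $c$, we get $y=x$. So $x$ is the only optimal coloring, and it survives by Definition 1.

*Uniform inputs are accepted with probability at least $1/2$.* For $0\le j\le h$, define an input distribution $\mathcal D_j$ as follows. The vectors $\alpha_v$ and the first $j$ coordinates of each $\mu_v$ are uniform. The other coordinates are structured, with independent uniform secrets and errors drawn from $\psi$. The test always accepts under $\mathcal D_0$, and $\mathcal D_h$ is uniform.

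Given $tK\le n$ challenge samples, use them as the pairs $(\alpha_v,\mu_{v,j})$ and generate the other coordinates as in $\mathcal D_j$. LWE samples yield $\mathcal D_{j-1}$, and uniform samples yield $\mathcal D_j$. By averaging, the secrets, errors and uniform entries of the other coordinates can be fixed without reducing the advantage. The resulting circuit has size $n^{O(1)}$, which is at most $2^{\lambda^\gamma}$ for large $n$ because $\theta\gamma>1$. By Hypothesis 1, the acceptance probabilities under $\mathcal D_{j-1}$ and $\mathcal D_j$ differ by at most $1/\lambda^2$. So the test accepts under $\mathcal D_h$ with probability at least $1-h/\lambda^2\ge1/2$.

*Counting survivors.* Under $\mathcal D_h$ the cell labels are independent and uniform, whatever $x$ is. Hence, for uniform labels, each arrangement $x$ survives in its own graph $G_x$ with probability at least $1/2$. Fix labels for which at least half of the arrangements do so. By Lemmas 1 and 2, one graph has at least $\big((K/6)^t/Q\big)^K$ surviving optimal colorings.

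Since $\theta<2$, we have $\sqrt\lambda\ln\lambda=o(\ln n)$, and so
$$\ln Q=d\ln(tq)+(t+1)^2\ln(3dt^2q^2)=O(\lambda\ln\lambda)=o(t\ln n).$$
Also $\ln K=(1-o(1))\ln n$ and $tK=(1-o(1))n$. The number of surviving optimal colorings is therefore $n^{(1-o(1))n}$. □

Theorem 4 also covers vertex reduction. By a *reduction procedure* we mean a polynomial-time map from $P$ to an induced subinstance $P'$, together with a polynomial-time map that extends each coloring of $P'$ to a coloring of $P$ and preserves optimality. The iterative procedure of [Goudet *et al.*, 2023] is an example once its random choices are fixed.

**Corollary 3.** *Assume Hypothesis 1. Any reduction procedure followed by a polynomial dominance rule leaves $n^{(1-o(1))n}$ colorings of the reduced instance, for some input with at most $n$ vertices.*

*Proof.* Keep a coloring $S$ of $P$ when its restriction to $P'$ survives and $S$ is the extension of that restriction. This is a polynomial dominance rule, and its survivors are in bijection with those of $P'$. Apply Theorem 4. □

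## 6 Conclusion

We determined the worst-case strength of dominance rules based on vertex moves or color exchanges, up to lower-order terms in the exponent. Under Hypothesis 1, we also showed that no polynomial-time combination of vertex reductions, bounds and dominance constraints lowers the worst-case number of solutions below $n^{(1-o(1))n}$. In this sense, the reduction and compactness results of [Goudet *et al.*, 2023] cannot be improved in the leading exponent.

These results count the solutions left in a model. They are not bounds on solver running time, and they leave room for large gains on benchmark instances. Theorem 4 applies to constraints that can be checked from the coloring, and does not cover auxiliary variables whose values must themselves be searched for. It remains open whether the theorem follows from a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and whether it has an analogue for graphs of bounded degree.

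## References

[Abboud *et al.*, 2014] Amir Abboud, Kevin Lewi, and Ryan Williams. Losing weight by gaining edges. In *European Symposium on Algorithms*, 2014.

[Achlioptas and Coja-Oghlan, 2008] Dimitris Achlioptas and Amin Coja-Oghlan. Algorithmic barriers from phase transitions. In *Symposium on Foundations of Computer Science*, 2008.

[Anders *et al.*, 2024] Markus Anders, Sofia Brenner, and Gaurav Rattan. The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419, 2024.

[Behrend, 1946] Felix A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.

[Ben Daniel, 2026] Sebastian Ben Daniel. Constant-probability witness isolation implies NP ⊆ P/poly. arXiv:2609.29302, 2026.

[Chu and Stuckey, 2015] Geoffrey Chu and Peter J. Stuckey. Dominance breaking constraints. *Constraints*, 20(2), 2015.

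[Crawford *et al.*, 1996] James Crawford, Matthew Ginsberg, Eugene Luks, and Amitabha Roy. Symmetry-breaking predicates for search problems. In *Principles of Knowledge Representation and Reasoning*, 1996.

[Dell *et al.*, 2013] Holger Dell, Valentine Kabanets, Dieter van Melkebeek, and Osamu Watanabe. Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity*, 22(2), 2013.

[Demange *et al.*, 2007] Marc Demange, Dominique de Werra, Jérôme Monnot, and Vangelis Th. Paschos. Time slot scheduling of compatible jobs. *Journal of Scheduling*, 10(2), 2007.

[Gallager, 1962] Robert G. Gallager. Low-density parity-check codes. *IRE Transactions on Information Theory*, 8(1), 1962.

[Goudet *et al.*, 2023] Olivier Goudet, Cyril Grelier, and David Lesaint. New bounds and constraint programming models for the weighted vertex coloring problem. In *International Joint Conference on Artificial Intelligence*, 2023.

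[Gowers and Janzer, 2021] W. T. Gowers and Barnabás Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. *Combinatorics, Probability and Computing*, 30(4), 2021. arXiv:2003.02754.

[Hemaspaandra *et al.*, 1996] Lane A. Hemaspaandra, Ashish V. Naik, Mitsunori Ogihara, and Alan L. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing*, 25(4), 1996.

[Herold *et al.*, 2018] Gottfried Herold, Elena Kirshanova, and Alexander May. On the asymptotic complexity of solving LWE. *Designs, Codes and Cryptography*, 86(1), 2018.

[Katsirelos *et al.*, 2010] George Katsirelos, Nina Narodytska, and Toby Walsh. On the complexity and completeness of static constraints for breaking row and column symmetry. In *Principles and Practice of Constraint Programming*, 2010.

[Lee and Zhong, 2023] Jimmy H. M. Lee and Allen Z. Zhong. Automatic generation of dominance breaking nogoods for a class of constraint optimization problems. *Artificial Intelligence*, 323, 2023.

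[Molloy, 2018] Michael Molloy. The freezing threshold for k-colourings of a random graph. *Journal of the ACM*, 65(2), 2018.

[Peikert and Waters, 2008] Chris Peikert and Brent Waters. Lossy trapdoor functions and their applications. In *Symposium on Theory of Computing*, 2008.

[Peikert *et al.*, 2008] Chris Peikert, Vinod Vaikuntanathan, and Brent Waters. A framework for efficient and composable oblivious transfer. In *CRYPTO*, 2008.

[Regev, 2009] Oded Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[Sipser and Spielman, 1996] Michael Sipser and Daniel A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.
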